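\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{The detectability transition in sparse networks by guessing and testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A partition planted in a sparse network can stay invisible however large the network grows. We give a short, self-contained proof of this transition, predicted by Reichardt and Leone, for every degree distribution with finite mean. Two equal clusters can be recovered better than by chance exactly when $\kappa(2p_{in}-1)^2>1$, where $\kappa$ is the mean excess degree and $p_{in}$ is the fraction of edges inside clusters. This criterion corrects their zero-temperature estimate. We also determine the best achievable accuracy, and we bracket the transition for any number of clusters. The proof uses only neighborhoods of fixed radius. Below the threshold, we exchange the labels of two neighborhoods. Above it, we try every labeling of a small set of nodes and keep one that predicts withheld edges.
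\end{abstract}
\maketitle

\noindent A clustering algorithm returns a partition whether or not its input contains enough information to find the right one. For clouds of points, a lack of information can usually be cured by drawing more samples \cite{Engel}. Reichardt and Leone \cite{RL} argued that sparse networks offer no such cure. Unless the fraction $p_{in}$ of edges inside clusters exceeds a critical value set by the degree distribution, the clusters remain hidden even in an infinite network. They estimated this value, and the accuracy beyond it, by a non-rigorous cavity calculation for the minimum cut.

For Poissonian degrees the transition is now well understood. Decelle {\it et al.} \cite{DKMZ} predicted that for two clusters it lies at the Kesten--Stigum bound \cite{KS}. Mossel, Neeman and Sly proved impossibility up to that bound \cite{MNS15}. Recovery beyond it was proved in Refs.~\cite{Mas,MNS18}, and again or more generally in Refs.~\cite{BLM,AS,HS,DM}. These proofs count long walks or control the spectrum of a sparse random matrix. The optimal accuracy follows from Ref.~\cite{MNS16} together with a uniqueness theorem of Yu and Polyanskiy \cite{YP}. Other degree distributions have been treated in the degree-corrected model \cite{GLM} and, for disassortative clusters, by interpolation \cite{CO}. Here we prove both sides of the transition and its shape for arbitrary prescribed degrees, using none of these results. The long walks are replaced by Azuma's inequality and a union bound. The price is an estimator that runs in exponential time, but Ref.~\cite{RL} also concerns what is achievable regardless of cost.

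We work in the following ensemble. Node $i\in\{1,\dots,N\}$ has $k_i$ half-edges, or stubs, and a planted label $s_i\in\{1,\dots,q\}$. The network $G$ is a matching of the $2M=\sum_ik_i$ stubs. Let $N_{ck}$ count the nodes of degree $k$ in cluster $c$, and let $M_{cc'}$ count the stubs in cluster $c$ whose partner lies in $c'$. We assume that all pairs $(s,G)$ with the same counts are equally likely, and that in probability
\begin{equation}
\frac{N_{ck}}N\to\frac{p(k)}q,\quad
\frac{M_{cc'}}{2M}\to\frac{P_{cc'}}q,\quad
\frac{2M}N\to\langle k\rangle .
\label{counts}
\end{equation}
Here $p(k)$ has mean $\langle k\rangle\in(0,\infty)$. The matrix $P$ has diagonal entries $p_{in}\in[1/q,1)$ and off-diagonal entries $p_{out}=(1-p_{in})/(q-1)$. The excess degree distribution is $r(d)=(d+1)p(d+1)/\langle k\rangle$, and its mean $\kappa$ may be infinite. Put
\[
\theta=p_{in}-p_{out},\quad
\eta=1-\bigl[1-(\sqrt{p_{in}}-\sqrt{p_{out}})^2\bigr]^2 .
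\]
An estimator computes labels $\sigma_i$ from $G$. It may be randomized and may know $p(k)$ and $p_{in}$. Its accuracy is $N^{-1}\sum_i\delta_{s_i,\sigma_i}$, maximized over renamings of the clusters. Let $A_N\ge1/q$ be the largest expected accuracy of any estimator.

The answer involves a random labeled tree. The root has $k\sim p$ children and a uniform label. Every other node has $d\sim r$ children, and labels pass from parent to child through $P$. For $q=2$ we write labels as $\pm1$, and $m_L$ denotes the conditional mean of the root label given the tree and the labels at depth $L$. By the Markov property $m_L$ is a backward martingale, so it has a limit $m_\infty$.

\smallskip
\noindent{\bf Theorem.} {\it With the convention $\infty\cdot0=0$:

(a) If $\kappa\eta\le1$, then $A_N\to1/q$.

(b) If $\kappa\theta^2>1$, then $\liminf A_N>1/q$.

(c) For $q=2$ we have $\eta=\theta^2$, so recovery is possible exactly when $p_{in}$ exceeds
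\begin{equation}
p_{in}^c=\frac12\Bigl(1+\frac1{\sqrt\kappa}\Bigr).
\label{pc}
\end{equation}
Moreover $A_N\to\frac12(1+\E|m_\infty|)$ for every $p_{in}$.}
\smallskip

We first recall why the tree appears. The $L$-ball of a node consists of all edges with an endpoint at distance less than $L$ from it. Nodes at distance less than $L$ are \emph{interior}, and those at distance $L$ are \emph{leaves}. Given $s$, the law of $G$ is invariant under permutations of the stubs within a cluster. Reveal partners of stubs one at a time. By invariance and (\ref{counts}), after any bounded number of steps the next partner of a stub in $c$ lies in $c'$ with probability $P_{cc'}+o(1)$, and it is uniform among the unmatched stubs of $c'$. Its node is therefore new and has $d$ further stubs with probability $r(d)+o(1)$.

Thus the labeled $L$-balls of finitely many uniform nodes are disjoint with high probability (w.h.p.) and converge to independent copies of the tree. The same holds if we start from uniform stubs and explore through the other stubs of their nodes, with $r$ replacing $p$ at the root. Applying this to two balls gives, by Chebyshev's inequality, a law of large numbers: the network average of a bounded function of the labeled ball converges in probability to its tree expectation. Nodes, stubs and edges may carry additional independent marks.

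To prove (a), we show that an estimator can do no better than an observer who is told the labels of the leaves. This is the strategy of Ref.~\cite{MNS15}, but we replace its likelihood estimates by an exact symmetry. Fix $L\ge1$. Let $t_u$ be the $L$-ball of $u$, viewed as an ordered rooted tree with labeled leaves. Let $\mu_u(c)$ be the probability in the tree model that the root has label $c$ given $t_u$, or $1/q$ if this is undefined. Fix $c$ and put $X_u=\delta_{s_u,c}-\mu_u(c)$. We claim that for any $\tau\in[-1,1]^N$ computed from $G$ and independent randomness,
\begin{equation}
\E\Bigl(\frac1N\sum_u\tau_uX_u\Bigr)^2\to0 .
\label{swap}
\end{equation}

Take independent uniform nodes $u,v,w$ and put $Y=\tau_u\tau_wX_w$, so that the left side is $\E[YX_u]$. Fix a value $t$ of tree probability $\pi(t)>0$. When the three balls are disjoint and $t_u=t_v=t$, exchange the labels of corresponding interior nodes in the balls of $u$ and $v$. This involution leaves $G$ and all counts unchanged, so it preserves probability. It also preserves $Y$, $t_u$ and $t_v$, while it exchanges $X_u$ with $X_v$. Hence
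\[
\E\bigl[YX_u{\bf 1}_{t_u=t_v=t}\bigr]=\E\bigl[YX_v{\bf 1}_{t_u=t_v=t}\bigr]+o(1).
\]
Average over $v$ first. By the law of large numbers, the averages of ${\bf 1}_{t_v=t}$ and $X_v{\bf 1}_{t_v=t}$ tend to $\pi(t)$ and $0$. So $\E[YX_u{\bf 1}_{t_u=t}]\to0$. Finitely many $t$ carry all but an arbitrarily small probability, and (\ref{swap}) follows.

Now take $\tau_u=\delta_{\sigma_u,c}$, sum over $c$, and do the same for each renaming of $\sigma$. For every $L$ we obtain
\begin{equation}
\limsup A_N\le\E\max_c\mu(c),
\label{upper}
\end{equation}
where the right side refers to the tree of depth $L$.

We bound this quantity by a comparison with percolation, in the spirit of Refs.~\cite{EKPS,PW}. For a noisy observation $O$ of a label $s$, let $e$ be the least constant such that $\Var\,\E[h(s)|O]\le e\,\Var\,h(s)$ for all functions $h$ and all priors of $s$. Equivalently, observing $O$ leaves on average at least a fraction $1-e$ of the variance. The first form shows that $e$ is submultiplicative along a Markov chain. The second, applied to one observation after another, shows that $1-e$ is supermultiplicative over conditionally independent observations. If $O$ is the label of a child and $\nu$ is the prior, then $\E\Var(h|O)$ equals
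\[
\frac12\sum_{c,c'}\nu_c\nu_{c'}\bigl(h(c)-h(c')\bigr)^2\sum_x\frac{P_{cx}P_{c'x}}{(\nu P)_x}.
\]
For $c\ne c'$, Cauchy--Schwarz bounds the last sum below by $(\sum_x\sqrt{P_{cx}P_{c'x}})^2=1-\eta$. One edge therefore has $e\le\eta$.

Let $e_L$ be the constant for a non-root node when we observe its subtree and the labels $L$ generations below it. Then $e_0\le1$ and
\[
e_{L+1}\le g(e_L),\qquad g(x)=1-\sum_dr(d)(1-\eta x)^d .
\]
The function $g$ is continuous and nondecreasing, and $g(x)\le\kappa\eta x$. For $x>0$ this inequality is strict unless $\eta=0$ or $r$ is supported on $\{0,1\}$, and in those cases $\kappa\eta<1$. So $\kappa\eta\le1$ gives $g(x)<x$ on $(0,1]$, whence $e_L\to0$. The constant at the root is at most $\langle k\rangle\eta e_{L-1}$, so $\mu(c)\to1/q$ in mean square. With (\ref{upper}) this proves (a).

We turn to (b). It is known that above the Kesten--Stigum bound an arbitrarily small fraction $\varepsilon$ of revealed labels permits local recovery, with a quality independent of $\varepsilon$ \cite{KMS}. Our main point is that nobody has to reveal them. There are only about $q^{\varepsilon N}$ possibilities, few enough to test them all on one set of withheld edges. Trying all labelings of a sample is familiar from dense optimization problems \cite{AKK}, and withheld edges are used for validation in Ref.~\cite{HS}. We have not seen the two combined to reach the threshold.

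Choose an integer $D$ and $\gamma\in(0,1)$ such that
\[
\kappa'=\E\min\{D,\mathrm{Bin}(d,1-\gamma)\},\qquad d\sim r,
\]
still satisfies $\kappa'\theta^2>1$. Let $\delta>0$ be small. Mark each edge independently as \emph{kept}, \emph{test} or \emph{spare}, with probabilities $1-\gamma$, $\gamma\delta$ and $\gamma(1-\delta)$. Stubs of test and spare edges are called \emph{free}. Put each node into a set $R$ independently with probability
\[
\varepsilon=\gamma\delta^3\langle k\rangle/(100\ln q).
\]
A \emph{guess} is any labeling $\hat s$ of $R$.

Each guess defines a vote along the kept edges. Let $\varphi(c)=\delta_{c,1}-\delta_{c,2}$, so that $P\varphi=\theta\varphi$. For a stub $\alpha$ at node $i$, set $Z_0(\alpha)=\varphi(\hat s_i)/\varepsilon$ if $i\in R$, and $Z_0(\alpha)=0$ otherwise. Then put
\[
Z_{j+1}(\alpha)=\frac1{\kappa'\theta}\sum_\beta Z_j(\beta),
\]
where $\beta$ runs over the partners of the first $D$ kept stubs at $i$ other than $\alpha$, or of all of them if there are fewer.

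For the true guess, on the tree and given $s_i=c$, induction gives $\E Z_j=\varphi(c)$. The largest conditional second moment $v_j$ obeys
\[
v_0\le1/\varepsilon,\qquad v_{j+1}\le\frac{v_j}{\kappa'\theta^2}+\Bigl(\frac D{\kappa'}\Bigr)^2 .
\]
Hence there is a constant $C$, \emph{independent of $\delta$ and $\varepsilon$}, such that $v_\ell\le C/2$ for some depth $\ell=\ell(\varepsilon)$. Draw independent uniform $U_\alpha\in[-1,1]$, the same for all guesses, and label each free stub by
\[
f(\alpha)=\mathrm{sign}\bigl(Z_\ell(\alpha)-CU_\alpha\bigr).
\]
Given $Z_\ell$, the mean of $f$ is $Z_\ell/C$ clipped to $[-1,1]$, which differs from $Z_\ell/C$ by at most $(Z_\ell/C)^2$. By the symmetry between labels $1$ and $2$, the true guess thus gives $f$ the tree mean $\rho\varphi(c)$, for a known number
\[
\rho\ge\rho_0:=1/(2C).
\]

For any guess, let $\bar f$ be the average of $f$ over the free stubs and $\bar f_c$ its average over those in cluster $c$. Let $V(f)$ be the variance of the $q$ numbers $\bar f_c$. We want $V$ to be large, but we cannot observe it. We can observe the score
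\[
S(f)=\frac1{|T|}\sum_{\{\alpha,\beta\}\in T}f(\alpha)f(\beta)-\bar f^{\,2},
\]
where $T$ is the set of test edges. We claim that w.h.p.
\begin{equation}
|S(f)-\theta V(f)|\le10\delta\quad\text{for all guesses at once.}
\label{test}
\end{equation}

Condition on $s$, $R$, $U$, the kept edges, and the number of test edges between each pair of clusters. This fixes $f$ for every guess. W.h.p.\ we have $|R|\le2\varepsilon N$ and $|T|\ge\gamma\delta M/2$. Also w.h.p., each cluster holds a fraction $1/q+o(1)$ of the free stubs, the test edges use at most a fraction $2\delta$ of these, and randomly oriented test edges have type $(c,c')$ with frequency $P_{cc'}/q+o(1)$.

By invariance, the test edges can be generated one at a time by drawing free stubs from the prescribed clusters without replacement. Removing a fraction at most $2\delta$ of a collection of signs changes its mean by at most $4\delta$. So, given the earlier edges, an edge of type $(c,c')$ has $f(\alpha)f(\beta)$ with mean within $8\delta$ of $\bar f_c\bar f_{c'}$. The average of these products $\bar f_c\bar f_{c'}$ over $T$ is, up to $o(1)$,
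\[
\sum_{c,c'}\frac{P_{cc'}}q\bar f_c\bar f_{c'}=\theta V(f)+\bar f^{\,2}+o(1).
\]
By Azuma's inequality \cite{Azuma}, the average of $n$ martingale differences bounded by $2$ exceeds $\delta$ in modulus with probability at most $2e^{-n\delta^2/8}$. A given guess therefore violates (\ref{test}) with probability at most $2e^{-\gamma\delta^3M/16}$. There are at most $q^{2\varepsilon N}=e^{\gamma\delta^3\langle k\rangle N/50}$ guesses, and $M\sim\langle k\rangle N/2$. The union bound proves (\ref{test}).

Now select the first guess with $|\bar f|\le\delta$ and $|S(f)-2\theta\rho^2/q|\le11\delta$, or any guess if there is none. For the true guess, the law of large numbers gives $\bar f\to0$ and $V(f)\to2\rho^2/q$, so by (\ref{test}) it qualifies w.h.p. Whichever guess is selected, (\ref{test}) shows that w.h.p.
\begin{equation}
|\bar f|\le\delta,\qquad|V(f)-2\rho^2/q|\le21\delta/\theta .
\label{good}
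\end{equation}

For small $\delta$ this gives $V(f)\ge\rho_0^2/q$, so two clusters $c,c'$ have $\bar f_c-\bar f_{c'}\ge\rho_0/\sqrt q$. It remains to pass from stubs to nodes. Let $H_i$ be $1/k_0$ times the sum of $f$ over the free stubs at $i$ if $k_i\le k_0$, and let $H_i=0$ otherwise. By (\ref{counts}), nodes of degree above $k_0$ carry an arbitrarily small fraction of the stubs when $k_0$ is large. For such a $k_0$, the averages of $H$ over $c$ and $c'$ differ w.h.p.\ by at least a constant $h_0>0$. Independently set $\sigma_i=1$ with probability $(1+H_i)/2$, and $\sigma_i=2$ otherwise. After renaming $1,2$ as $c,c'$, the accuracy is at least $1/q+h_0/(2q)-o(1)$. This proves (b), and with it the threshold (\ref{pc}).

We now specialize to two clusters and find the shape of the transition. The bound (\ref{upper}) already gives $\limsup A_N\le\frac12(1+\E|m_\infty|)$. If $\kappa\theta^2\le1$ we have seen that $m_\infty=0$, so assume $\kappa\theta^2>1$. We first show on the tree that noisy leaves are as useful as exact ones, and then let $f$ supply the noisy leaves.

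An observation of a sign $s$ has \emph{strength} $a$ if it consists of a disclosed, possibly random number $a\in[0,1)$, independent of $s$, and a sign with conditional mean $as$. By Bayes' rule, two independent observations combine into one of strength
\[
a\oplus b=\frac{|a\pm b|}{1\pm ab}\quad\text{with probability }\frac{1\pm ab}2 .
\]
Crossing an edge multiplies the strength by $\theta$. One generation of the tree therefore acts on laws of strengths by
\begin{equation}
Qa=\theta\,(a_1\oplus\dots\oplus a_d),\qquad d\sim r,
\label{Q}
\end{equation}
where the $a_i$ are independent copies of $a$ and an empty sum is $0$. The modulus $|m_L|$ has the law of $a_1\oplus\dots\oplus a_k$, with $k\sim p$ and copies of $Q^{L-1}\theta$. Backward martingale convergence shows that $Q^L\theta$ converges in law to some $a^*\le\theta$, and $Qa^*=a^*$ by continuity. Iterating (\ref{Q}) thus evaluates the accuracy in (c).

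Let $y_L$ be the conditional mean of the root label when each leaf is observed independently with strength $\rho$. It is described in the same way by $Q^{L-1}(\theta\rho)$. We claim that, uniformly in $\rho\in[\rho_0,1]$,
\begin{equation}
\E(m_L-y_L)^2=\E m_L^2-\E y_L^2\to0 .
\label{robust}
\end{equation}
The equality holds because $y_L$ is a conditional expectation of $m_L$. The limit is due to Yu and Polyanskiy \cite{YP}, and we borrow their rescaling idea. They compare observations by degradation, where strict inequalities are delicate. We compare mean square errors instead, which amounts to the less-noisy order \cite{MP}. Strictness then comes from the sign of one derivative.

We may assume that $a^*$ is not identically zero, since otherwise $\E m_L^2\to0$. Define
\[
F_a(t)=\E\frac{a^2}{1-ta^2},
\]
and write $a\succeq b$ if $F_a\ge F_b$ on $[0,1)$. If the prior mean of $s$ has square $t$, Bayes' rule gives the mean posterior variance $(1-t)[1-(1-t)F_a(t)]$. So $a\succeq b$ says that $a$ leaves no more error than $b$ for every prior. Absorbing a further observation into the prior shows that $\oplus$ respects this order. So do mixtures, and so does scaling by $\lambda\le1$, because $F_{\lambda a}(t)=\lambda^2F_a(\lambda^2t)$. Hence $Q$ is monotone.

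We need a strict form of the ``stringy tree'' inequality of Ref.~\cite{EKPS}. For $0<\lambda<1$,
\begin{equation}
(\lambda a)\oplus(\lambda b)\succeq\lambda(a\oplus b),
\label{string}
\end{equation}
strictly at every $t$ unless $a$ or $b$ vanishes identically. It suffices to treat constants $a,b\in(0,1)$, since the two sides agree when $ab=0$. Both sides take values $x_\pm=\lambda|a\pm b|/(1\pm w)$ with probabilities $(1\pm w)/2$, where $w=\lambda^2ab$ on the left and $w=ab$ on the right. Between these values of $w$ we have $x_\pm<1$. We also have $x_+>x_-$, because $w<\min(a/b,b/a)$. Differentiation gives
\[
\frac{\partial F(t)}{\partial w}=\frac{\chi(x_-)-\chi(x_+)}2,\qquad
\chi(x)=\frac{x^2(1+tx^2)}{(1-tx^2)^2}.
\]
This is negative since $\chi$ is increasing, which proves (\ref{string}).

By induction, (\ref{string}) extends to $d$ summands and is strict for $d\ge2$. Such $d$ occur since $\kappa>1$. The factor $\theta$ in (\ref{Q}) means that we use (\ref{string}) only for $t\le\theta^2<1$. Hence, for $0<\lambda<1$,
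\begin{equation}
F_{Q(\lambda a^*)}(t)>F_{\lambda a^*}(t)\quad\text{on the closed interval }[0,1].
\label{strict}
\end{equation}
Both sides are continuous in $(\lambda,t)\in[0,1]^2$, as the strengths are at most $\theta$.

Let $\lambda_L$ be the largest $\lambda\le1$ with $Q^L(\theta\rho_0)\succeq\lambda a^*$. Then $\lambda_0\ge\rho_0$, and $\lambda_L$ is nondecreasing by monotonicity and (\ref{strict}). Suppose its limit $\lambda$ is below $1$. By (\ref{strict}) and compactness there is $\lambda'\in(\lambda,1)$ with $Q(\lambda_La^*)\succeq\lambda'a^*$ for all large $L$. This forces $\lambda_{L+1}\ge\lambda'$, a contradiction. So $\lambda_L\to1$. Applying monotonicity and (\ref{string}) at the root, with $t=0$, gives $\E y_L^2\ge\lambda_{L-1}^2\E m_\infty^2$ for all $\rho\ge\rho_0$. This proves (\ref{robust}).

To return to the network we remove neighborhoods, as in Ref.~\cite{MNS16}. Fix $L$. For each pair of nodes $u,v$, rerun the construction of $f$ with all edges of their $L$-balls forced to be spare. Read the values of $f$ on the stubs that attach the leaves as observations of strength $\rho$, and compute the resulting tree estimates $y_u,y_v$. Put $\Phi_{uv}=y_uy_v$, or $0$ if the balls are not disjoint trees.

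Consider uniform $u,v$. Relative to the original experiment, the forced one has density $[\gamma(1-\delta)]^{-n}$ on the event that the $n$ edges of the balls are spare, and zero elsewhere. Since $n$ is tight, events that held w.h.p.\ still do. In particular, by (\ref{good}) and the bound $2\delta$ on the fraction of test stubs, the averages of $f$ over the spare stubs of the clusters $\pm1$ are $\pm\xi\rho+O(\delta)$. Here $\xi$ is an unknown sign, and the implied constant depends only on $\theta$ and $\rho_0$.

Condition on $u,v,s,R,U$ and the kept and test edges, which together fix $f$ and $\xi$. Condition also on the edges between interior nodes, and on the cluster to which each remaining interior stub leads. These data fix the density. Invariance therefore still applies, and the leaf stubs are drawn without replacement from the spare stubs at non-interior nodes of their clusters. Up to total variation $O(\delta)+o(1)$ per leaf, the values of $\xi f$ on them are independent observations of strength $\rho$.

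The law of $(s,G,u,v)$ is unchanged by the forcing, so the labeled balls still converge to two independent trees. The sign $\xi$ cancels in $\Phi_{uv}$, because each $y$ is odd in the observations. Write $m_u=\mu_u(+1)-\mu_u(-1)$ and
\[
\Delta=\frac1{N^2}\sum_{u,v}|\Phi_{uv}-m_um_v| .
\]
By (\ref{robust}), we can make $\limsup_N\E\Delta$ as small as we like by taking first $L$ large and then $\delta$ small.

Finally, choose $\sigma\in\{\pm1\}^N$ to maximize $\sum_{u,v}\sigma_u\sigma_v\Phi_{uv}$. Comparison with the signs of the $m_u$ gives
\[
\Bigl(\frac1N\sum_u\sigma_um_u\Bigr)^2\ge\Bigl(\frac1N\sum_u|m_u|\Bigr)^2-2\Delta .
\]
By (\ref{swap}) we may replace $m_u$ by $s_u$ on the left, at a cost $o(1)$ in probability. The average on the right tends to $\E|m_L|\ge\E|m_\infty|$. Since the accuracy is $\frac12(1+|N^{-1}\sum_u\sigma_us_u|)$, this completes the proof of (c).

We can now compare degree distributions. Since $\kappa=\langle k\rangle-1+\Var(k)/\langle k\rangle$, a broader distribution with the same mean has a lower threshold, in line with the trend found in Ref.~\cite{RL}. The values given there, however, are not the limits of recoverability. For three links per node, Ref.~\cite{RL} obtains $7/8$, whereas (\ref{pc}) gives $\frac12(1+1/\sqrt2)\approx0.854$. For the power laws of exponent $3$ studied there, $\kappa=\infty$ and every $p_{in}>1/2$ is detectable. The theorem is thus the claim of Ref.~\cite{RL} with its formulas corrected. That work takes the minimum cut to be the best estimator and treats it in a replica symmetric approximation. By (a), the minimum cut is indeed uncorrelated with the planted partition up to (\ref{pc}). We make no claim about where it becomes correlated.

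The ensemble allows loops and multiple edges, but our estimates hold in probability and survive conditioning on any event of probability bounded away from zero. If $\sum_ik_i^2=O(N)$, being a simple graph is such an event. Indeed, once we know which stubs serve each pair of clusters, $G$ is a union of independent ordinary and bipartite configuration models with order $N$ edges each. Under this degree condition each is simple with probability bounded below \cite{Janson}. Conditioning on the degrees and counts, we see that the theorem covers the usual Poissonian block model, where $\kappa=\langle k\rangle$.

For more than two clusters, (a) and (b) still exhibit an undetectable and a detectable phase whenever $1<\kappa<\infty$. If the ensemble is generated by rewiring, a single point separates them. Start from $q$ disjoint configuration models with the same degree sequence on randomly assigned nodes. Then, $\lfloor(M/2)\ln(1/\theta)\rfloor$ times, pick two uniform stubs and exchange their partners. By symmetry, pairs $(s,G)$ with equal counts are equally likely. Each step changes $x=M_{cc'}/2M$ by $O(1/M)$, with mean $(2/M)(q^{-2}-x)+O(M^{-2})$, so Azuma's inequality yields (\ref{counts}). Further rewiring lowers $p_{in}$ and needs no knowledge of $s$, so $A_N$ is nondecreasing in $p_{in}$. Hence there is one critical value, below which $A_N\to1/q$ and above which this fails. It lies between the solutions of $\kappa\eta=1$ and $\kappa\theta^2=1$. We do not locate it exactly, and Ref.~\cite{RL} gives no formula in this case either.

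To summarize, the detectability transition follows from two elementary facts about the ensemble. Exchanging the labels inside two matching neighborhoods preserves probability, so no estimator outperforms the tree. A small set of labels has too few possible values to overfit a linear number of withheld edges, so these labels can be guessed. For two clusters the resulting bounds meet, and they give the threshold and the optimal accuracy for every degree distribution of finite mean.

\end{document}
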